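# On the global convergence of Newton's method with variable switching for mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $v+Lu=b$ in which $L$ is a nonsingular M-matrix and each $v_i$ is a concave nondecreasing function of $u_i$. Taking $v$ as the primary unknown, or switching between $v$ and $u$, destroys the concavity required by the Monotone Newton Theorem. We show that global convergence nevertheless survives. If the constitutive curves are parametrized on the whole real line in a nondegenerate way, with $v$ concave and $u$ convex in the parameter, then undamped Newton's method converges from every initial guess. If the parametrization also has bounded speed, the convergence is geometric from the start, with constants depending only on $L$ and on the bounds of the speed. Variable switching and the Jacobi-Newton method both parametrize by arc length in some norm. We prove that a norm gives global convergence for all concave laws if and only if it is monotone on the positive quadrant. Irreducible singular M-matrices are treated under a mass condition.

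**Keywords:** Mildly nonlinear systems, Newton's method, variable switching, Jacobi-Newton method, global convergence

**MSC (2010):** 65H10, 65M22, 76S05

## 1 Introduction

Given a real $N\times N$ matrix $L$ and a vector $b\in\mathbb R^N$, we study Newton's method for the system

$$F(\tau):=\overline v(\tau)+L\,\overline u(\tau)-b=0,\qquad \tau\in\mathbb R^N. \tag{1}$$

The mappings $\overline v$ and $\overline u$ are diagonal, with components $\overline v_i,\overline u_i:\mathbb R\to\mathbb R$. Throughout the article a prime denotes the *right* derivative, and $\overline v'(\tau)$, $\overline u'(\tau)$ are the corresponding diagonal matrices. We work under two assumptions.

$(A_1)$ Every $\overline v_i$ is concave and nondecreasing, every $\overline u_i$ is convex and nondecreasing, and there is $\alpha>0$ such that $\max(\overline v_i',\overline u_i')\ge\alpha$ on $\mathbb R$ for all $i$.

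$(A_2)$ Either $L$ is a nonsingular M-matrix, or $L$ is an irreducible singular M-matrix and there are $\tau^\pm\in\mathbb R^N$ with
$$\omega^T\overline v(\tau^-)<\omega^Tb<\omega^T\overline v(\tau^+),$$
where $\omega>0$ satisfies $\omega^TL=0$.

Inequalities between vectors or matrices are componentwise. We write $D$ for the diagonal of $L$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the $\ell^1$ norm and the induced matrix norm.

Systems of this kind come from implicit monotone discretizations of

$$\partial_t\beta(u)+\operatorname{div}(\mathbf Vu-\nabla u)=r$$

with $\beta$ concave and nondecreasing. Examples are the porous medium equation, Richards' equation without gravity, and the one-phase Stefan problem. The two alternatives in $(A_2)$ typically correspond to Dirichlet and to no-flux boundary conditions. At each time step one solves $v+Lu=b$, with every pair $(v_i,u_i)$ constrained to the curve $v=\beta(u)$. To choose a primary unknown is to choose a parametrization $\tau\mapsto(\overline v(\tau),\overline u(\tau))$ of that curve. Brenner [5] compares four such choices:

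- the $u$-formulation, $\overline u(\tau)=\tau$;
- the $v$-formulation, $\overline v(\tau)=\tau$;
- the $\tau$-formulation, $\max(\overline v',\overline u')=1$, which is the form given in [6] to primary variable switching [9, 10];
- the right-preconditioned Jacobi-Newton method, $\overline v(\tau)+D\overline u(\tau)=\tau$.

In each case the iteration is

$$\tau_{n+1}=\tau_n-F'(\tau_n)^{-1}F(\tau_n),\qquad F'(\tau)=\overline v'(\tau)+L\overline u'(\tau). \tag{2}$$

Let us recall what is known about (2). In the $u$-formulation $F$ is concave, and the Monotone Newton Theorem [1, 14] applies. The main point of [5] is that $F$ is also concave in the Jacobi-Newton variable, which gives global convergence and, in experiments, robustness with respect to the stiffness of $\beta$. Block versions are studied in [13]. For laws made of two linear pieces, convergence is known from the theory of active set methods [11, 7]. Other globally convergent solvers modify the iteration itself, by nesting [8] or by replacing the Jacobian [12].

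The $\tau$-formulation performs well in practice [2, 5, 6], but its mapping $F$ is neither concave nor convex. The result available for it is local: Brenner and Cancès [6] prove quadratic convergence near the solution when $\max(\overline v',\overline u')$ lies between two positive constants. Their result allows gravity and does not require $\beta$ to be concave. The absence of a global guarantee for the $v$- and $\tau$-formulations is the stated motivation for the Jacobi preconditioner in [5].

This suggests the question addressed here: *for a concave law, which choices of the primary unknown actually lose global convergence?* We obtain three results.

First, no choice satisfying $(A_1)$ loses it (Theorem 2.1). This includes the $v$- and $\tau$-formulations of [5], continued to negative $\tau$ in accordance with $(A_1)$. The iterates $\tau_n$ need not be monotone, but the values of $u$ *predicted by the linearization* increase to the solution.

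Second, under the two-sided condition of [6] on $\max(\overline v',\overline u')$, the convergence is geometric from the start (Theorem 2.2). For nonsingular $L$ the constants depend on the nonlinearity only through those two bounds, and no modulus of continuity of the derivatives is involved. For the no-flux problems tested in [5], the $\tau$-formulation has a rate independent of the porous medium exponent (Corollary 3.1).

Third, we determine all the norms on $\mathbb R^2$ for which arc length is a safe primary unknown (Theorem 2.3). The Jacobi-Newton method corresponds to a weighted $\ell^1$ norm and variable switching to the maximum norm. Global convergence holds for all concave laws and all nonsingular M-matrices exactly when the norm is monotone on the positive quadrant. Every other norm produces a cycle for $N=1$.

Two ingredients are borrowed. The hypothesis that $\overline v$ is concave and $\overline u$ convex appears in [5, Remark 2.3], where it serves to analyze the *preconditioned* system. Our monotonicity argument is the policy improvement step of Howard's algorithm [15, 4], with tangent lines in the role of policies. For the $v$-formulation with a smooth law that argument essentially suffices, because the system can be rewritten in the concave form $u-\beta^{-1}(b-Lu)=0$. In general it does not suffice: the next linearization point is not determined by the monotone sequence, and one has to exclude that this sequence stalls while $\tau_n$ oscillates. This is done by a total variation estimate, Lemma 2.4, which is the main technical result.

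Section 2 contains the convergence analysis, with the rate in Section 2.1 and the classification of norms in Section 2.2. Section 3 applies the results to the model problems of [5].

## 2 Convergence analysis

We use the following standard facts [3, Chapter 6]. A matrix $M$ with nonpositive off-diagonal entries is a nonsingular M-matrix if and only if $Mx>0$ for some $x>0$, and in that case $M^{-1}\ge0$. The left and right kernels of an irreducible singular M-matrix are spanned by positive vectors. Adding a nonzero nonnegative diagonal matrix to such a matrix gives a nonsingular M-matrix.

Assumptions $(A_1)$ and $(A_2)$ are in force unless otherwise stated. Call $\tau$ *regular* if $L$ is nonsingular or $\overline v'(\tau)\neq0$. Regular points exist by $(A_2)$. At any other point $F'(\tau)=L\overline u'(\tau)$ is singular, so that (2) cannot be started.

**Lemma 2.1** *If $\tau$ is regular, then $F'(\tau)$ and $J(\tau):=\overline v'(\tau)+\overline u'(\tau)L$ are nonsingular M-matrices.*

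Proof: If $L$ is nonsingular, let $Z=0$. Otherwise pick $k$ with $\overline v_k'>0$, and let $Z$ be the diagonal matrix whose only nonzero entry is $Z_{kk}=\varepsilon>0$, where $\varepsilon\overline u_k'<\overline v_k'$. In both cases $x=(L+Z)^{-1}\mathbf 1$ is positive, and
$$J(\tau)x=(\overline v'-\overline u'Z)x+\overline u'\mathbf 1>0 .$$
Hence $J(\tau)$ is a nonsingular M-matrix. The same argument with $L^T$ in place of $L$ applies to $F'(\tau)^T$. □

The next lemma says that every tangent line supports the constitutive curve.

**Lemma 2.2** *For all $\sigma,\tau\in\mathbb R^N$,*
$$\overline v'(\tau)\big(\overline u(\sigma)-\overline u(\tau)\big)\ge\overline u'(\tau)\big(\overline v(\sigma)-\overline v(\tau)\big).$$

Proof: By convexity of $\overline u$ the left-hand side is at least $\overline v'(\tau)\overline u'(\tau)(\sigma-\tau)$. By concavity of $\overline v$ the right-hand side is at most the same vector. □

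With the iterates (2) we associate the steps $\delta_n=\tau_{n+1}-\tau_n$ and the *predicted values*

$$v_{n+1}=\overline v(\tau_n)+\overline v'(\tau_n)\delta_n,\qquad u_{n+1}=\overline u(\tau_n)+\overline u'(\tau_n)\delta_n,\qquad n\ge0. \tag{3}$$

In this notation (2) reads

$$v_n+Lu_n=b,\qquad n\ge1, \tag{4}$$

and $(A_1)$ gives

$$p_n:=v_n-\overline v(\tau_n)\ge0,\qquad q_n:=\overline u(\tau_n)-u_n\ge0,\qquad n\ge1. \tag{5}$$

If all the derivatives lie in $[0,1]$ between $\tau_{n-1}$ and $\tau_n$, endpoints included, then we also have

$$p_n\le|\delta_{n-1}|,\qquad q_n\le|\delta_{n-1}|. \tag{6}$$

We say that $w\in\mathbb R^N$ is an *upper vector* if $w\ge\overline u(\sigma)$ and $b-Lw\le\overline v(\sigma)$ for some $\sigma\in\mathbb R^N$. In particular, $\overline u(\sigma)$ is an upper vector whenever $F(\sigma)=0$.

**Proposition 2.1 (Monotonicity of the predicted values)** *Upper vectors exist, and every solution of (1) is regular. If $\tau_0$ is regular, then (2) is well defined for all $n$, and*
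$$u_n\le u_{n+1}\le w$$
*for all $n\ge1$ and every upper vector $w$.*

Proof: For nonsingular $L$, take $\sigma=0$ and $w=sL^{-1}\mathbf 1$ with $s$ large. For singular $L$, take $\sigma=\tau^+$ and choose $s>0$ such that $b-\overline v(\tau^+)+s\mathbf 1$ is orthogonal to $\omega$. This vector equals $Lw$ for some $w$. Adding to $w$ a large positive element of the kernel of $L$ makes it an upper vector.

Suppose that $L$ is singular and that $\tau$ is not regular. Then each $\overline v_i$ attains its maximum at the corresponding component of $\tau$, so $\omega^T\overline v(\tau)>\omega^Tb$. This cannot happen at a solution of (1). Nor can it happen at $\tau_n$ with $n\ge1$, because (4) and (5) give $\omega^T\overline v(\tau_n)\le\omega^Tv_n=\omega^Tb$. By induction and Lemma 2.1, the iteration is well defined.

Fix $n\ge1$ and consider the affine mapping
$$R(y)=\overline v'(\tau_n)\big(y-\overline u(\tau_n)\big)-\overline u'(\tau_n)\big(b-Ly-\overline v(\tau_n)\big),$$
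whose linear part is $J(\tau_n)$. From (3)–(5) we get
$$R(u_{n+1})=0,\qquad R(u_n)=-\overline v'(\tau_n)q_n-\overline u'(\tau_n)p_n\le0 .$$
If $w$ is an upper vector, Lemma 2.2 gives $R(w)\ge0$. Since $J(\tau_n)^{-1}\ge0$, the inequalities follow. □

It follows that $u_n$ and $v_n=b-Lu_n$ converge and have finite total variation. We now transfer this information to $\tau_n$, one component at a time. In the next two lemmas $\overline v$ and $\overline u$ are *scalar* functions satisfying $(A_1)$, the sequence $(\tau_n)_{n\ge0}$ is an arbitrary real sequence, and $v_n,u_n$ are defined by (3). Relations (5) and (6) remain valid, while (4) is not used.

**Lemma 2.3** *If $(v_n)$ and $(u_n)$ are bounded, then $(\tau_n)$ is bounded.*

Proof: Let $n\ge1$, and suppose that $\tau_{n+1}>\max(\tau_n,0)$. If $\tau_n\ge0$, then $\overline v'+\overline u'\ge\alpha$ yields
$$v_{n+1}+u_{n+1}\ge\overline v(0)+\overline u(0)+\alpha\tau_{n+1}.$$
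If $\tau_n<0$, then concavity and (5) yield, respectively,
$$v_{n+1}\ge\overline v(0)+\overline v'(\tau_n)\tau_{n+1},\qquad u_{n+1}\ge u_n+\overline u'(\tau_n)\tau_{n+1},$$
and we add these inequalities. In both cases $\tau_{n+1}$ is at most a constant $C\ge0$ independent of $n$. Thus $\tau_{n+1}\le\max(\tau_n,C)$ for all $n\ge1$.

Now suppose that $\tau_{n+1}<\min(\tau_n,0)$. If $\tau_n\le0$, the first displayed inequality holds in the reverse direction. If $\tau_n>0$, then $u_{n+1}\le\overline u(0)+\overline u'(\tau_n)\tau_{n+1}$ and $v_{n+1}\le v_n+\overline v'(\tau_n)\tau_{n+1}$. The lower bound follows in the same way. □

**Lemma 2.4 (Total variation estimate)** *Assume that $\overline v',\overline u'\le1$ on an interval containing all $\tau_n$, and that $u_{n+1}\ge u_n$ for $n\ge1$. Set $\Delta_n=|v_{n+1}-v_n|+(u_{n+1}-u_n)$. Then*
$$\sum_{n\ge0}|\delta_n|\le256\,\alpha^{-6}\Big(|\delta_0|+\sum_{n\ge1}\Delta_n\Big).$$

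Proof: Let $\kappa=2/\alpha$, so that $\kappa\ge2$. Call an index $n\ge1$ *free* if $|\delta_n|>\kappa\Delta_n$. We will show that, whenever $r\ge0$ and the indices $r+1,\dots,s$ are all free,

$$\sum_{n=r}^{s}|\delta_n|\le4\kappa^5|\delta_r|. \tag{7}$$

Every maximal run of free indices is preceded either by $r=0$ or by an index with $|\delta_r|\le\kappa\Delta_r$. Summing (7) over all such $r$ therefore proves the lemma, since $4\kappa^6=256\alpha^{-6}$.

*Step 1: where free steps start.* Let $n$ be free. If $\delta_n>0$, then by (5)
$$\overline u'(\tau_n)\delta_n=u_{n+1}-\overline u(\tau_n)\le u_{n+1}-u_n<\tfrac\alpha2\delta_n .$$
If $\delta_n<0$, then
$$\overline v'(\tau_n)|\delta_n|=\overline v(\tau_n)-v_{n+1}\le v_n-v_{n+1}<\tfrac\alpha2|\delta_n| .$$
In view of $(A_1)$, we conclude that

$$\delta_n>0\ \Rightarrow\ \overline u'(\tau_n)<\tfrac\alpha2\ \text{ and }\ \overline v'(\tau_n)\ge\alpha,\qquad\quad \delta_n<0\ \Rightarrow\ \overline u'(\tau_n)\ge\alpha. \tag{8}$$

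*Step 2: monotone blocks.* Split $r+1,\dots,s$ into maximal blocks of consecutive indices on which $\delta_n$ has constant sign. We call them ascents and descents. The length $\lambda=|\tau_{k+1}-\tau_j|$ of a block $j,\dots,k$ satisfies

$$\lambda\le\kappa|\delta_{j-1}|. \tag{9}$$

Indeed, in an ascent (8) gives $\overline v'\ge\alpha$ on $[\tau_j,\tau_k]$, so that $v_{k+1}\ge\overline v(\tau_j)+\alpha\lambda$. The indices being free, we also have $v_{k+1}\le v_j+\frac\alpha2\lambda$. Hence $\frac\alpha2\lambda\le p_j$. In a descent $\overline u'\ge\alpha$ on $[\tau_k,\tau_j]$, so that $u_j\le u_{k+1}\le\overline u(\tau_j)-\alpha\lambda$ and $\alpha\lambda\le q_j$. In both cases (9) follows from (6).

*Step 3: repeated ascents.* Let $P$ be the number of ascents, and let $n_1<\dots<n_P$ be their last indices. Put
$$\sigma_k=\tau_{n_k},\qquad d_k=\delta_{n_k}>0,\qquad c_k=\overline u'(\sigma_k)<\alpha/2 .$$
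We claim that, for $P\ge2$,

$$d_1+\dots+d_{P-1}\le2d_1. \tag{10}$$

Both an ascent and a descent occur, so by (8) the set $\{\overline u'\ge\alpha\}$ is neither empty nor the whole line. Since $\overline u'$ is nondecreasing and right-continuous, this set is a closed half-line. After translating $\tau$ and adding a constant to $\overline u$, we may assume that it is $[0,\infty)$ and that $\overline u(0)=0$. Then every step of an ascent starts in $(-\infty,0)$, and every step of a descent starts in $[0,\infty)$. Let $c=\overline u'(0)\ge\alpha$ and
$$h(t)=\overline u(t)-ct .$$
By convexity $h\ge0$. The right derivative of $h$ at $\sigma_k$ is $c_k-c<0$, and therefore

$$h(\sigma_k)>0. \tag{11}$$

Fix $k<P$, and let $j$ be the last index of the descent that follows the $k$-th ascent. Then $\tau_j\ge0$ and $\tau_{j+1}\le\sigma_{k+1}<0$. By convexity $\overline u(\tau_j)-\overline u'(\tau_j)\tau_j\le0$ and $\overline u'(\tau_j)\ge c$, whence $u_{j+1}\le c\tau_{j+1}\le c\sigma_{k+1}$. As $u_{n_k+1}\le u_{j+1}$, we obtain

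$$\overline u(\sigma_k)+c_kd_k\le c\,\sigma_{k+1}. \tag{12}$$

Since $h\ge0$, this shows that $\eta_k:=\sigma_{k+1}-\sigma_k\ge0$. Convexity also gives

$$\overline u(\sigma_{k+1})\le\overline u(\sigma_k)+c_{k+1}\eta_k. \tag{13}$$

Adding (12) and (13), we find

$$h(\sigma_{k+1})+c_kd_k\le c_{k+1}\eta_k. \tag{14}$$

Inequality (13) alone gives $0\le h(\sigma_{k+1})\le h(\sigma_k)-(c-c_{k+1})\eta_k$. Because $c-c_{k+1}\ge c_{k+1}$, it follows that

$$c_{k+1}\eta_k\le h(\sigma_k). \tag{15}$$

For $2\le k\le P-1$ we apply (14), then (15), and then (14) with $k-1$ in place of $k$:
$$c_kd_k\le c_{k+1}\eta_k\le h(\sigma_k)\le c_k\eta_{k-1}.$$
By (11) the last term is positive, so $c_k>0$ and $d_k\le\eta_{k-1}$. Consequently
$$\sum_{k=2}^{P-1}d_k\le\sigma_{P-1}-\sigma_1\le-\sigma_1\le d_1 .$$
The last inequality holds because a descent starts at $\sigma_1+d_1$. This proves (10).

*Step 4: summation.* At most three blocks precede the second ascent. If $P\le1$, there are at most three blocks in all. By (9), these blocks have total length at most $(\kappa+\kappa^2+\kappa^3)|\delta_r|$, and $d_1\le\kappa^2|\delta_r|$ if $P\ge1$.

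For $1\le k<P$, the ascent number $k+1$ and the descent following it, if there is one, have total length at most $(\kappa^2+\kappa^3)d_k$, again by (9). Using (10) and $\kappa\ge2$, we conclude that
$$\sum_{n=r}^s|\delta_n|\le\Big(1+(\kappa+\kappa^2+\kappa^3)(1+2\kappa^2)\Big)|\delta_r|\le4\kappa^5|\delta_r| ,$$
which is (7). □

We can now prove the first main result.

**Theorem 2.1 (Global convergence)** *Under $(A_1)$ and $(A_2)$, system (1) has a unique solution $\tau_s$. Newton's method (2) converges to $\tau_s$ from every regular initial guess, hence from every initial guess if $L$ is nonsingular. The predicted values $(u_n)_{n\ge1}$ form a nondecreasing sequence converging to $u_s:=\overline u(\tau_s)$.*

Proof: By Proposition 2.1 and (4), every component of $(v_n,u_n)$ has finite total variation. By Lemma 2.3 the components of all $\tau_n$ lie in a compact interval, on which the derivatives are bounded by some constant $M$. Dividing $\overline v$, $\overline u$ and $b$ by $M$ does not change the iterates. Lemma 2.4 then shows that $\sum_n\|\delta_n\|<\infty$, so $\tau_n$ has a limit $\tau_s$. By (3) we have $v_n\to\overline v(\tau_s)$ and $u_n\to\overline u(\tau_s)$, and (4) gives $F(\tau_s)=0$.

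Let $\sigma$ be another solution. It is regular, and the iteration started at $\sigma$ has $u_n=\overline u(\sigma)$ for all $n\ge1$. Since $\overline u(\tau_s)$ is an upper vector, $\overline u(\sigma)\le\overline u(\tau_s)$. Exchanging the two solutions gives equality, and then $\overline v(\sigma)=\overline v(\tau_s)$ by (1). Each $\overline v_i+\overline u_i$ is strictly increasing, so $\sigma=\tau_s$. □

**Remark 2.1** The iterates themselves are in general not monotone. In the $v$-formulation with singular $L$ we have $\omega^T\tau_n=\omega^Tb$ for $n\ge1$, so no two distinct iterates from $\tau_1$ on are comparable.

**Remark 2.2** The convention at corners matters. Take $N=1$, $L=b=1$, $\overline v(\tau)=\min(\tau,1)$ and $\overline u(\tau)=\max(\tau,0)$. If the left derivative is used at $0$ and the right derivative at $1$, then the iterates alternate between $0$ and $1$. Proposition 2.1 still holds, with $u_n\equiv0$, although $u_s=1/2$. Right derivatives exclude this cycle through (11).

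**Remark 2.3** For the right-preconditioned method of [5] we have $\overline u=g$ and $\overline v(\tau)=\tau-Dg(\tau)$, where $g$ is the inverse of $\beta+D$, suitably extended. With $A=L-D$, relations (3) and (4) give $\tau_n=b-Au_n$ and
$$u_{n+1}=g(b-Au_n)-g'(b-Au_n)A(u_{n+1}-u_n),\qquad n\ge1 .$$
This is Newton's method for $u-g(b-Au)=0$. Thus the predicted values of the right-preconditioned method are iterates of the left-preconditioned one.

### 2.1 Rate of convergence

Let $Z\ge0$ be a diagonal matrix such that

$$L+Z\ \text{ is invertible}\qquad\text{and}\qquad Z\,\overline u'(\tau_s)\le\overline v'(\tau_s). \tag{16}$$

If $L$ is nonsingular, we can take $Z=0$. Otherwise such a matrix exists because $\tau_s$ is regular. In both cases $(L+Z)^{-1}\ge0$.

**Proposition 2.2 (Error bound)** *For all $n\ge1$,*
$$0\le u_s-u_n\le(L+Z)^{-1}\big(p_n+(D+Z)q_n\big).$$

Proof: Let $w=u_s-u_n\ge0$, and drop the index $n$ from $p_n$ and $q_n$. By (4) we have $Lw=v_n-\overline v(\tau_s)$. Lemma 2.2 with $\tau=\tau_s$ and $\sigma=\tau_n$ therefore reads

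$$\overline u'(\tau_s)(Lw-p)\le\overline v'(\tau_s)(q-w). \tag{17}$$

Fix $i$. If $w_i\le q_i$, then $((L+Z)w)_i\le(D_{ii}+Z_{ii})q_i$, because $w\ge0$ and the off-diagonal entries of $L$ are nonpositive. If $w_i>q_i$, then (17) and $(A_1)$ force the $i$-th diagonal entry of $\overline u'(\tau_s)$ to be positive. Dividing by this entry and using (16), we get $(Lw-p)_i\le Z_{ii}(q_i-w_i)$.

In both cases $((L+Z)w)_i\le p_i+(D_{ii}+Z_{ii})q_i$. It remains to multiply by $(L+Z)^{-1}$. □

**Theorem 2.2 (Uniform geometric rate)** *In addition to $(A_1)$ and $(A_2)$, assume that*

$$\alpha\le\max(\overline v_i',\overline u_i')\le1\quad\text{on }\mathbb R,\qquad i=1,\dots,N. \tag{18}$$

*Let $Z$ satisfy (16), and set*
$$K=256\,\alpha^{-6}\Big(1+(1+\|L\|)\,\big\|(L+Z)^{-1}(I+D+Z)\big\|\Big).$$
*Then, for every regular $\tau_0$ and all $n\ge0$,*

$$\|\tau_n-\tau_s\|\le K\Big(1-\frac1K\Big)^n\|\tau_1-\tau_0\|. \tag{19}$$

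*If $L$ is nonsingular, the choice $Z=0$ makes $K$ depend only on $\alpha$ and $L$, and moreover*

$$\|\tau_1-\tau_0\|\le\alpha^{-1}\|(I+D)L^{-1}\|\,\|F(\tau_0)\|. \tag{20}$$

The upper bound $1$ in (18) is only a normalization, since $F$ may be divided by a constant.

Proof: Let $S_n=\sum_{j\ge n}\|\delta_j\|$, which is finite by the proof of Theorem 2.1. The increments of $(u_j)$ are nonnegative, so their norms add up. With (4), this gives
$$\sum_{j\ge n+1}\big(\|v_{j+1}-v_j\|+\|u_{j+1}-u_j\|\big)\le(1+\|L\|)\,\|u_s-u_{n+1}\| .$$
By Proposition 2.2 and (6),
$$0\le u_s-u_{n+1}\le(L+Z)^{-1}(I+D+Z)\,|\delta_n| .$$
Apply Lemma 2.4 to each component of the sequence $(\tau_j)_{j\ge n}$ and sum over the components. The result is $S_n\le K\|\delta_n\|$. Hence
$$S_{n+1}=S_n-\|\delta_n\|\le(1-1/K)S_n ,$$
and (19) follows from $\|\tau_n-\tau_s\|\le S_n$ and $S_0\le K\|\delta_0\|$.

Now let $L$ be nonsingular, let $y\ge0$, and put $x=F'(\tau_0)^{-1}y\ge0$. From $\overline v'x+L\overline u'x=y$ we deduce that $\overline u'x\le L^{-1}y$, and then that
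$$\overline v'x\le y+(D-L)\overline u'x\le DL^{-1}y .$$
Adding the two bounds gives $\alpha x\le(I+D)L^{-1}y$. Thus $0\le F'(\tau_0)^{-1}\le\alpha^{-1}(I+D)L^{-1}$, which implies (20). □

### 2.2 Parametrization by arc length

Let $\nu$ be a norm on the plane of the variables $(v,u)$. For $0\le\theta\le\pi/2$, put
$$e(\theta)=\big(e_1(\theta),e_2(\theta)\big)=\frac{(\cos\theta,\sin\theta)}{\nu(\cos\theta,\sin\theta)} .$$
By a *concave law parametrized by $\nu$-arc length* we mean a curve

$$\big(\overline v(\tau),\overline u(\tau)\big)=\big(\overline v(0),\overline u(0)\big)+\int_0^\tau e(\theta(t))\,dt, \tag{21}$$

where $\theta:\mathbb R\to[0,\pi/2]$ is nondecreasing and right-continuous.

The graph $v=\beta(u)$ of any concave nondecreasing function on $\mathbb R$ is such a curve. So is the graph of a continuous concave nondecreasing function on $[0,\infty)$, completed by the half-line $\{u=0,\ v\le\beta(0)\}$. The $\tau$-formulation corresponds to $\nu=\max(|v|,|u|)$. In the cell $i$, the Jacobi-Newton method corresponds to $\nu=|v|+D_{ii}|u|$.

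We say that $\nu$ is *monotone on the positive quadrant* if $0\le x\le y$ implies $\nu(x)\le\nu(y)$. All weighted $\ell^p$ norms have this property, whereas $(v^2-vu+u^2)^{1/2}$ does not.

**Theorem 2.3 (Classification of the norms)** *For a norm $\nu$ on $\mathbb R^2$, the following are equivalent.*

1. *The norm $\nu$ is monotone on the positive quadrant.*
2. *For every $N$, every nonsingular M-matrix $L$, every $b$, and all concave laws parametrized by $\nu$-arc length, the iteration (2) converges from every initial guess.*
3. *Statement 2 holds for $N=1$ and for the graphs of strictly increasing concave functions $\beta\in C^1(\mathbb R)$.*

*If these statements hold, then in statement 2 we have $\|\tau_n-\tau_s\|\le C\rho^n\|\tau_0-\tau_s\|$, where $C$ and $\rho<1$ depend only on $\nu$ and $L$. If they fail, there is a problem as in statement 3 on which (2) has a cycle of period two, reached from a nonempty open set of initial guesses.*

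Proof: For $0<\theta<\pi/2$ we have $e_1(\theta)=1/\nu(1,\tan\theta)$ and $e_2(\theta)=1/\nu(\cot\theta,1)$. By homogeneity and continuity, statement 1 is therefore equivalent to $e_1$ being nonincreasing and $e_2$ being nondecreasing.

Assume statement 1. Then in (21) the function $\overline v$ is concave and $\overline u$ is convex. Moreover, $\max(e_1,e_2)$ lies between two positive constants depending only on $\nu$. Theorem 2.1 gives statement 2. After the normalization (18) we have $\|F(\tau_0)\|\le(1+\|L\|)\|\tau_0-\tau_s\|$, so (19) and (20) give the stated rate. Statement 2 obviously implies statement 3.

Assume now that statement 1 fails. We claim that there are $\ell>0$ and angles $0<\theta_1<\theta_2<\theta_3<\pi/2$ such that the positive numbers $f_j=e_1(\theta_j)+\ell e_2(\theta_j)$ satisfy

$$f_2>f_1+f_3. \tag{22}$$

If $e_1$ is not nonincreasing, choose $\theta_1<\theta_2$ in $(0,\pi/2)$ with $e_1(\theta_1)<e_1(\theta_2)$. Since $e_1(\pi/2)=0$, we can choose $\theta_3$ with $e_1(\theta_1)+e_1(\theta_3)<e_1(\theta_2)$, and (22) holds for small $\ell$. Otherwise $e_2$ is not nondecreasing, and we choose $\theta_2<\theta_3$ in $(0,\pi/2)$ with $e_2(\theta_2)>e_2(\theta_3)$. Since $e_2(0)=0$, we can choose $\theta_1$ with $e_2(\theta_1)+e_2(\theta_3)<e_2(\theta_2)$, and (22) holds for large $\ell$.

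Let $\theta(\cdot)$ be continuous and nondecreasing, equal to $\theta_1$ on $(-\infty,-1]$, to $\theta_2$ on $[-1+\varepsilon,1-\varepsilon]$, and to $\theta_3$ on $[1,\infty)$. The curve (21) is then the graph of a strictly increasing concave $C^1$ function. Take $N=1$ and $L=\ell$. For small $\varepsilon$, (22) gives
$$F(1)-F(-1)\ge(2-2\varepsilon)f_2>2f_1+2f_3 .$$
We can therefore choose $b$ so that $F(-1)<-2f_1$ and $F(1)>2f_3$.

The function $F$ is affine on $(-\infty,-1]$ and on $[1,\infty)$, with slopes $f_1$ and $f_3$. A Newton step thus sends every $\tau\le-1$ to the point $-1-F(-1)/f_1>1$, and every $\tau\ge1$ to the point $1-F(1)/f_3<-1$. These two points form a cycle, which is reached from every $\tau_0$ with $|\tau_0|\ge1$. Hence statement 3 fails. □

## 3 Application to the porous medium and Richards' equations

We return to the test problems of [5]. There $L$ is a finite volume Laplacian with no-flux boundary conditions. It is symmetric and irreducible, has nonpositive off-diagonal entries and satisfies $L\mathbf 1=0$. These are the only properties used below.

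Let $m>1$. The law is $\beta(u)=u^{1/m}$ for the porous medium equation (PME), and $\beta(u)=\min(u^{1/m},1)$ for Richards' equation without gravity (RE). We continue both curves by the half-line $\{u=0,\ v\le0\}$, and write $\tau_+=\max(\tau,0)$.

The $v$-formulation of PME is then $\overline v(\tau)=\tau$, $\overline u(\tau)=\tau_+^m$. With $\widetilde\tau=m^{-1/(m-1)}$, the $\tau$-formulation of PME is

$$\big(\overline v(\tau),\overline u(\tau)\big)=\begin{cases}\big(\tau,\ \tau_+^m\big),&\tau<\widetilde\tau,\\[2pt] \big((\tau-\widetilde\tau+\widetilde\tau^m)^{1/m},\ \tau-\widetilde\tau+\widetilde\tau^m\big),&\tau\ge\widetilde\tau.\end{cases} \tag{23}$$

For RE one replaces $\overline v$ by $\min(\overline v,1)$ in (23).

**Corollary 3.1** *Let $L$ be as above, and let $b\ge0$ have mean value at most $\mu$, where $0<\mu<1$.*

1. *For PME, both formulations converge from every initial guess. For RE, the $\tau$-formulation converges from every initial guess at which some component of $\overline v$ is less than $1$. In all cases $\overline v(\tau_s)\ge0$, so the limit solves the original discrete problem.*
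2. *For the $\tau$-formulation of either equation, (19) holds with a constant $K$ depending only on $L$ and $\mu$. In particular, $K$ does not depend on $m$.*

Proof: All three parametrizations satisfy $(A_1)$. Assumption $(A_2)$ holds with $\omega=\mathbf 1$, because $\overline v$ is unbounded below and takes the value $1$. The listed initial guesses are regular, so Theorem 2.1 applies. Let $v_s=\overline v(\tau_s)$. If $(v_s)_i<0$, then $(u_s)_i=0$. Since $u_s\ge0$, this gives $(v_s)_i=b_i-(Lu_s)_i\ge0$, a contradiction.

The $\tau$-formulation satisfies (18) with $\alpha=1$. The vectors $v_s$ and $b$ have the same mean, so $(v_s)_k\le\mu$ for some $k$. In that component,
$$\frac{\overline u'}{\overline v'}=m\,(v_s)_k^{m-1}\le m\mu^{m-1}\le\frac1{1-\mu}.$$
The last inequality follows from $1\ge\mu^m+m\mu^{m-1}(1-\mu)$, which holds by convexity. Hence (16) is satisfied by the diagonal matrix whose only nonzero entry is $Z_{kk}=1-\mu$. We apply Theorem 2.2 and take the largest of the $N$ possible values of $K$. □

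In the experiments of [5] the initial mean of $v$ is $10^{-10}$ and the injected volume is $0.8$. A single $\mu<1$ therefore serves for all time steps. The second statement of the corollary is consistent with the robustness of the $\tau$-formulation observed there.

**Remark 3.1** The upper bound in (18) cannot be dropped. Consider the $v$-formulation with $N=1$, $L=1$, $b=2$ and $\tau_0=2$, so that $\tau_s=1$. The iterates stay in $[1,2]$, where
$$\frac{F(\tau)}{F'(\tau)}=\frac{\tau^m+\tau-2}{m\tau^{m-1}+1}\le\frac\tau m .$$
Hence $\tau_n\ge2(1-1/m)^n\ge3/2$ for all $n\le m/4$. The $v$-formulation is thus globally convergent, but not uniformly in $m$.

**Remark 3.2** The continuation of the law beyond the dry state has no effect on the solution, but it does affect Newton's method. In [6], $\overline v$ is continued by a constant and $\overline u$ by a linear function, which violates $(A_1)$. Modify the RE parametrization accordingly, setting $(\overline v,\overline u)=(0,\tau)$ for $\tau<0$. Let $\tau^*$ be the point where $\overline v$ reaches $1$, and take $N=1$, $b=1/2$ and $L=\ell$ with $0<\ell<1/(2\tau^*)$. Then (2) cycles between $1/(2\ell)>\tau^*$ and $\tau^*-1-1/(2\ell)<0$. With the continuation (23) and the same data, Theorem 2.1 gives convergence from every initial guess.

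## 4 Conclusion

For a concave constitutive law coupled through a nonsingular M-matrix, global convergence of Newton's method does not require the system itself to be concave. It is enough that the parametrization be nondegenerate, with $v$ concave and $u$ convex on the whole line. The $v$-formulation and variable switching therefore have the same global guarantee as the Jacobi-Newton method, without any local nonlinear solves. Variable switching also has a geometric rate independent of the law. Among arc length parametrizations, monotonicity of the norm is exactly the property needed.

The constant $K$ has not been optimized, and it depends on $L$ and hence on the mesh. The analysis does not cover laws with an inflection point or an implicit nonlinear gravity term.
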